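# OPTIMAL DEPTH–WIDTH RATES FOR FIRST-STAGE DECISIONS ON SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks can predict the first-stage decision of a multistage stochastic program (MSP) from its scenario tree. The universal approximation theorem for one such architecture, MSP-GNN, requires bounded branching and gives no bound on the network. We determine the optimal approximation rate at every depth, uniformly over trees of all sizes. Consider $T$-stage programs with an $m$-dimensional state, smooth value functions and stable minimizers. The best worst-case decision error of an MSP-GNN with $L\ge T-1$ layers and $n$-dimensional messages is
$$\Theta\big(n^{-R/m}\big),\qquad R=1+\Big\lfloor \frac{L-T+1}{2T-3}\Big\rfloor .$$
ReLU networks of size polynomial in $n$ attain this rate, and arbitrary continuous message functions cannot beat it. The exponent therefore improves exactly when the depth allows another forward–backward pass. It follows that error $\delta$ is attainable with constant width and depth $O(\log(1/\delta))$, whereas bottom-up networks need $nL=\Omega(\delta^{-m})$ when $T\ge3$. For nonsmooth convex programs, we also bound the regret without assuming a unique or continuous solution.

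## 1 INTRODUCTION

In a rolling-horizon implementation of an MSP, each new scenario tree calls for one first-stage decision. A learned predictor can replace the solver in this loop, provided that the predictor remains small as the trees grow.

Anonymous (2027) proposed MSP-GNN for this task. It sums messages along the edges of the tree and reads the decision at the root. Their Theorem 1 states that it uniformly approximates a unique, continuous optimal decision on any compact set of trees with bounded branching. The proof embeds the entire tree injectively into the root state, so the dimension of that state grows with the number of nodes. The theorem does not say how large a network must be for a given accuracy, or whether extra layers and downward messages help.

We answer these questions. Our contributions are the following.

▷ In Section 4, we show that MSP-GNN can run forward–backward passes of dynamic programming with errors independent of the branching factor.

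▷ In Section 5, we prove the rate $\Theta(n^{-R/m})$ for every horizon and depth (Theorem 1). The lower bound holds already on the equiprobable, bounded-branching trees of the original theorem. It yields an exponential separation between bidirectional and bottom-up networks (Corollary 1).

▷ We also weaken the original hypotheses. Theorem 2 bounds regret without uniqueness or continuity of the solution. Proposition 1 removes bounded branching from the qualitative theorem.

## 2 Related work

**Universality on sets and graphs.** Exact sum decompositions need a latent dimension that grows with the input size (Wagstaff et al., 2019; Amir et al., 2023). Size-independent approximation is known for functions of measures (Chen & Wang, 2023; Yao et al., 2026) and of iterated degree measures (Böker et al., 2023; Rauchwerger et al., 2024). Proposition 1 adapts the Stone–Weierstrass argument of the last two papers to nested distributions (Pflug & Pichler, 2012). These works do not give optimal rates as a function of depth. Table 1 compares the closest results.

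Table 1: Approximation guarantees for networks on measures, graphs and trees.

| Result | Nested inputs | Independent of input size | Explicit width | Optimal at every depth |
|---|---|---|---|---|
| Anonymous (2027) | ✓ | ✗ | ✗ | ✗ |
| Chen & Wang (2023) | ✗ | ✓ | ✓ | ✗ |
| Böker et al. (2023); Rauchwerger et al. (2024) | ✓ | ✓ | ✗ | ✗ |
| **Theorem 1** | ✓ | ✓ | ✓ | ✓ |

**Networks that execute algorithms.** The link between message passing and dynamic programming is well established (Xu et al., 2020; Wittig et al., 2026). Our network refines a grid around the current trajectory, as in discrete differential dynamic programming (Heidari et al., 1971). We prove that no message-passing network has a better rate.

**Lower bounds.** Loukas (2020) derives depth–width bounds from bit-limited distributed computation. Our messages are exact real vectors, so counting bits does not apply. We borrow nested hard instances from parallel optimization (Nemirovski, 1994), and the placement of data at two distant nodes from Scaman et al. (2017). Lemma 4 is a rigidity statement in the spirit of Valiant (1977), proved by the sign-counting method of Alon et al. (1985). Lemma 5 is a quantitative relative of the averaging sets of Seymour & Zaslavsky (1984).

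## 3 Problem Setting

### 3.1 Programs on Scenario Trees

Unmarked norms are maximum norms. Let $Y=[-1,1]^m$ and $\Xi=[-1,1]^d$, and let $X_t\subseteq[-1,1]^{d_x}$ be nonempty, compact and convex.

A scenario tree $G$ is finite, with its root at stage $1$ and all leaves at stage $T\ge2$. Node $v$ has stage $t(v)$, parent $a(v)$, children $\mathcal C(v)$, realization $\xi_v\in\Xi$ and probability $p_v>0$. Its branch probability is $q_v=p_v/p_{a(v)}$, with $q_{\rm root}=1$. We write $\mathcal G_B$ for the trees with equiprobable leaves and at most $B$ children per node.

The program is
$$\min_{x_v\in X_{t(v)}}\ \sum_v p_v f_{t(v)}(y_{a(v)},x_v,\xi_v),\qquad y_v=g_{t(v)}(y_{a(v)},x_v,\xi_v).$$
Each $g_t$ takes values in $Y$, and the root receives a fixed $y_0\in Y$. The state $y_v$ is what a node passes to its children. In the notation of Anonymous (2027), it can be $(s_v,x_v)$ or any function of this pair that determines the next transition. State-dependent constraints are assumed to be absorbed into $f_t$ or $g_t$.

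With $t=t(v)$, the Bellman recursion is
$$J_v(y,x)=f_t(y,x,\xi_v)+Q_v\big(g_t(y,x,\xi_v)\big),\qquad U_v(y)=\min_{x\in X_t}J_v(y,x),\qquad Q_v=\sum_{c\in\mathcal C(v)}q_cU_c .$$
The first-stage objective is $J_G=J_{\rm root}(y_0,\cdot)$.

### 3.2 Regularity

Let $\Lambda\ge1$. A program is **$\Lambda$-Lipschitz** if $|f_t|\le\Lambda$ and all $f_t$, $g_t$ and $U_v$ are $\Lambda$-Lipschitz. It is **$\Lambda$-regular** if, in addition, the following hold for every tree and node:

1. $Q_v$ has a $\Lambda$-Lipschitz gradient.
2. $J_v(y,\cdot)$ has a minimizer $x_v^*(y)$ that is $\Lambda$-Lipschitz in $y$, and $J_v(y,x)-U_v(y)\ge\Lambda^{-1}\|x-x_v^*(y)\|^2$.

We then write $x^*(G)=x^*_{\rm root}(y_0)$.

For example, suppose the data are Lipschitz and $g_t$ is affine in $(y,x)$. Suppose also that $f_t$ is convex with Lipschitz gradient in $(y,x)$ and strongly convex in $x$, uniformly in $\xi$. By backward induction, $J_v$ has the same properties, its minimizer is Lipschitz, and so is $\nabla U_v(y)=\nabla_yJ_v(y,x_v^*(y))$. The program is thus regular with a constant independent of the tree. After rescaling, this covers stochastic linear–quadratic control with bounded controls and disturbances.

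## 4 Dynamic Programming by Message Passing

### 4.1 Architecture and Graph Representation

An MSP-GNN of **depth** $L$ computes, on the undirected tree,
$$m_v^{(l)}=\sum_{u\in{\rm Nbr}(v)}\psi^{(l)}\big(h_v^{(l-1)},h_u^{(l-1)}\big),\qquad h_v^{(l)}=\varphi^{(l)}\big(h_v^{(l-1)},m_v^{(l)}\big),\qquad 1\le l\le L .$$
A readout of $h^{(L)}_{\rm root}$ gives the prediction $\hat x(G)$. The **width** is the largest dimension of a message, and the **size** is the number of parameters. Our constructions have node states of dimension at most $d+2+Ln$ at width $n$. Counting state dimensions as well would therefore not change the rate in Theorem 1.

All results hold for both of the following encodings.

* **Original encoding.** Here $h_v^{(0)}=(\xi_v,p_v)$, as in Anonymous (2027), and the domain is $\mathcal G_B$ for an arbitrary given $B$.
* **Labelled encoding.** Here $h_v^{(0)}=(\xi_v,q_v,t(v))$, and the domain is the set of all trees.

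Under the original encoding, we use a subnetwork that divides and compares two probabilities. It is the only component that depends on $B$, and we omit it from size bounds. Under the labelled encoding, one network serves all trees and nothing is omitted.

### 4.2 Schedules and Bellman Steps

A **schedule** is a sequence of steps, each with a stage $t\ge2$, a direction and a ReLU network. A step acts on every edge $(v,c)$ with $c\in\mathcal C(v)$ and $t(c)=t$. Its network may read:

* $\xi_v$, $\xi_c$, $q_c$ and the vectors sent earlier on this edge;
* the sums that $c$ has received from its children;
* the vectors that $v$ has received from its parent or, if $t=2$, the sums that the root has received.

An upward step sends the result to $v$, which receives the sum over its children. A downward step sends a vector in $Y$ to $c$.

**Lemma 1** (Simulation). *A schedule with $L$ steps and vectors of dimension at most $n$ is executed exactly by a ReLU MSP-GNN of depth $L$ and width at most $n$. Its size is polynomial in the total size of the schedule.*

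A **window** $K\subseteq Y$ is an axis-parallel cube of side $s$, with a uniform grid of $(k+1)^m$ points. A **table** $W$ assigns to each grid point a number of absolute value at most $(T+1)\Lambda$. Let $IW$ be its multilinear interpolant, and let $\Pi$ be coordinatewise clipping to $K$. Define
$$\tilde Q(y')=IW(\Pi y')+\Lambda\|y'-\Pi y'\|,\qquad \tilde J(y,x)=f_t(y,x,\xi)+\tilde Q\big(g_t(y,x,\xi)\big).\tag{1}$$
At leaves we set $\tilde Q=0$.

**Lemma 2** (Local operations). *Fix a $\Lambda$-Lipschitz program, $t,k,s$ and $0<\eta\le\Lambda$. Given $y$, $\xi$, the corner of $K$ and $W$, ReLU networks can compute:*

1. *a number within $\eta$ of $\min_x\tilde J(y,x)$;*
2. *a point $\hat x$ in the convex hull of the $\eta$-minimizers of $\tilde J(y,\cdot)$;*
3. *a point of $Y$ within $\eta$ of $g_t(y,\hat x,\xi)$.*

*For every $M$, there is also a ReLU network with $|\mathsf N(q,a)-qa|\le\eta q$ for $q\in[0,1]$ and $|a|\le M$. All sizes are polynomial in $k,1/s,1/\eta,T,\Lambda,M$, with degree depending only on $m,d,d_x$.*

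The error of $\mathsf N$ is proportional to $q$, so it does not grow when summed over children. Both lemmas are proved in Appendix A.

## 5 Approximation Rates and Their Optimality

The upper bound rests on an error estimate for one pass through the tree. The lower bound rests on two lemmas that produce indistinguishable trees.

### 5.1 Accuracy of an Upward Pass

Give each internal node $v$ a window $K_v$. An **upward pass** consists of upward steps for $t=T,\dots,2$. For each grid point $y$ of $K_v$, the edge $(v,c)$ approximates $\min_x\tilde J_c(y,x)$, clips the result to $[-T\Lambda,T\Lambda]$, and multiplies it by $q_c$ using $\mathsf N$. The sum received by $v$ is its table $W_v$, which defines $\tilde Q_v$ and $\tilde J_v$ through (1).

Put $K_{a({\rm root})}=\{y_0\}$. Call the windows **compatible** if, for every internal $v$ and $y\in K_{a(v)}$, some minimizer $x$ of $J_v(y,\cdot)$ has $g_{t(v)}(y,x,\xi_v)\in K_v$.

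**Lemma 3** (One pass). *Suppose the program is $\Lambda$-Lipschitz, the windows are compatible, and multilinear interpolation of each $Q_v$ on $K_v$ has error at most $e$. For every internal $v$ and $y\in K_{a(v)}$, every $\eta$-minimizer $x$ of $\tilde J_v(y,\cdot)$ satisfies*
$$J_v(y,x)-U_v(y)\le 2(T-1)(e+2\eta)+\eta .$$

The proof is in Appendix B.

### 5.2 Indistinguishable Scenario Sets

The next lemma finds bounded changes of scenario weights that given linear measurements cannot detect.

**Lemma 4** (Free indices). *There is $C_0=C_0(m)$ such that, whenever $D\ge1$ and $N\ge C_0D$, some array $\sigma_{k,i}\in\{\pm1\}^m$, $1\le k,i\le N$, has the following property. For every subspace $E\subseteq\mathbb R^N$ of dimension at most $D$, more than $N/2$ indices $i$ are **free**, meaning that*
$$\Big\{\frac1N\sum_k a_k\sigma_{k,i}:\ a\in[-1,1]^N\cap E^\perp\Big\}\ \supseteq\ \{w\in\mathbb R^m:\|w\|_1\le1/8\}.$$

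We must then turn weighted scenarios into equiprobable ones without changing any message. Let $\mathcal E\subset C(\Xi)$ be a finite-dimensional space containing the constants. A **frame** of $\mathcal E$ is a set of $\dim\mathcal E$ points that maximizes the absolute determinant of the evaluation matrix of a basis. All measures below are finitely supported probability measures.

**Lemma 5** (Exact rounding). *Let $\dim\mathcal E\le D$, and let $\mu$ give mass at least $\tau>0$ to each point of a frame of $\mathcal E$.*

*(a) If $\mathcal E\subseteq\mathcal E'$ and $\dim\mathcal E'\le D$, some measure has the same integrals as $\mu$ on $\mathcal E$ and gives mass at least $\tau/D$ to each point of a frame of $\mathcal E'$.*

*(b) There is $C_1=C_1(m)$ with the following property. For every $F:\Xi\to\mathbb R^m$ with $\|F\|_2\le1$ pointwise, and every integer $B\ge C_1D^2/\tau$, there are $\xi_1,\dots,\xi_B\in\Xi$ such that*
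$$\frac1B\sum_i e(\xi_i)=\int e\,d\mu\quad(e\in\mathcal E),\qquad \Big\|\frac1B\sum_iF(\xi_i)-\int F\,d\mu\Big\|_2\le\frac{C_1D^2}{B}.$$

Both lemmas are proved in Appendix C.

### 5.3 The Approximation Theorem

**Theorem 1** (Optimal depth–width rate). *Let $T\ge2$, $L\ge T-1$ and $R=1+\lfloor (L-T+1)/(2T-3)\rfloor$.*

*(a) For every $\Lambda$-regular program and every $n\ge1$, some ReLU MSP-GNN of depth $L$, width at most $n$ and size polynomial in $n$ satisfies*
$$\sup_G\|\hat x(G)-x^*(G)\|\le C\,n^{-R/m}.$$
*The supremum is over the whole domain of the encoding, and $C$ depends only on $m,T,L,\Lambda$.*

*(b) Let $d,d_x\ge m$. There are $\Lambda_0=\Lambda_0(m)$ and $c=c(m,T,L)>0$ such that, for every $n\ge1$, there are a $\Lambda_0$-regular program and a number $B_0$, polynomial in $n$, with the following property. Every MSP-GNN of depth $L$ and width at most $n$, with arbitrary continuous $\psi^{(l)},\varphi^{(l)}$ and an arbitrary readout, satisfies*
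$$\sup_{G\in\mathcal G_B}\|\hat x(G)-x^*(G)\|\ge c\,n^{-R/m}\qquad\text{for all }B\ge B_0 .$$

Part (a) is proved in Appendix B and part (b) in Appendix D. The programs in (b) have strongly convex first-stage objectives. Their decisions are unique and continuous, as the original theorem requires.

For example, when $T=4$, depths $3$ to $7$ all have rate $n^{-1/m}$, and depths $8$ to $12$ have rate $n^{-2/m}$.

The same proofs separate MSP-GNN from networks that send messages only from child to parent, such as the Tree-GNN baseline of Anonymous (2027).

**Corollary 1** (Value of downward messages). *For every $\Lambda$-regular program, error $\delta\in(0,1/2)$ is attained with width $O(1)$, depth $O(\log(1/\delta))$ and size polynomial in $1/\delta$. In contrast, let $T\ge3$ and $d,d_x\ge m$. For all $n$ and $L$, there is a $\Lambda_0$-regular program on which every continuous child-to-parent network of width $n$ and depth $L$ has error at least $c(m)(nL)^{-1/m}$ on $\mathcal G_B$, for all large $B$.*

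### 5.4 Weaker Hypotheses

**Theorem 2** (Regret without uniqueness). *For every $\Lambda$-Lipschitz program and $\varepsilon>0$, there is a ReLU MSP-GNN of depth $T-1$, width $(\lceil 8T\Lambda/\varepsilon\rceil+1)^m$ and size polynomial in $T,\Lambda,1/\varepsilon$ whose output lies in the convex hull of the $\varepsilon$-minimizers of $J_G$, for every $G$. In particular, $J_G(\hat x(G))-\min J_G\le\varepsilon$ whenever $J_G$ is convex.*

For a statement without regularity assumptions, define compact spaces $Z_T=\Xi$ and $Z_t=\Xi\times\mathcal P(Z_{t+1})$. Here $\mathcal P$ denotes all Borel probability measures, with the weak topology. The nested distribution of a node is $\theta_v=\xi_v$ at a leaf and $\theta_v=(\xi_v,\sum_cq_c\delta_{\theta_c})$ otherwise.

**Proposition 1** (Universality without bounded branching). *For every continuous $F:Z_1\to\mathbb R^{d_x}$, ReLU MSP-GNNs of depth $T-1$ approximate $G\mapsto F(\theta_{\rm root})$ uniformly, with width independent of the branching factor. Every unique optimal decision map that is continuous on a compact set of trees has this form on that set.*

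These two results are proved in Appendices B and E.

## 6 Conclusion and Limitations

For regular programs, the best accuracy of MSP-GNN is governed by its width, the state dimension and the number of passes that fit into its depth. It does not deteriorate as the tree grows.

The constants in Theorem 1 may be exponential in $T$ and $L$, and the hard program depends on $n$. For nonsmooth convex programs, we do not claim that Theorem 2 is sharp: our hard instances give only the width bound $\Omega(\varepsilon^{-m/2})$. Our networks use probabilities as input features. Finally, these results concern representation, and do not cover training or generalization.

# APPENDICES

## A Proofs of Lemmas 1 and 2

ReLU networks compute linear maps, minima, maxima and clipping exactly. Carrying values across their layers costs only a polynomial factor in size.

### A.1 Proof of Lemma 1

**Step 1: Weights and gates.** For a sender $u$ and receiver $v$, define a weight and a gate $\gamma$ as follows.

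* In the labelled encoding, they are $q_u$ and $(t(v)-t(u))_+$.
* In the original encoding, they are $p_u/p_v$ and $\mathbf 1[p_u\ge p_v]$. Probabilities take finitely many values on $\mathcal G_B$, so a ReLU network computes both exactly.

In either case, the weight is $q_u$ if $u$ is a child of $v$. The gate is $1$ if $u$ is the parent of $v$. It is $0$ if $u$ is a child of $v$ that has a sibling.

**Step 2: The layers.** Let $\varphi^{(l)}$ concatenate, so that $h_v^{(l)}=(h_v^{(0)},m_v^{(1)},\dots,m_v^{(l)})$. In layer $l$, every directed edge evaluates the network of step $l$ as though it had the scheduled stage and direction. In a downward step, each output coordinate is clipped to $[-\gamma,\gamma]$.

By induction on $l$, the states of two adjacent nodes suffice to recompute all earlier messages between them, in both directions. This takes at most two copies of each earlier step. The edge playing the role of $(v,c)$ obtains its other inputs from an earlier layer $l'$ as follows.

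* For a sum received by $c$, it takes $m_c^{(l')}$ and subtracts the message from $v$ to $c$, as in belief propagation.
* For a vector received by $v$ from its parent, it takes $m_v^{(l')}$ and subtracts the message from $c$ to $v$.
* For a sum received by the root, it takes $m_v^{(l')}$.

**Step 3: Correctness.** Suppose the edge really has the scheduled stage and direction. The first expression is the sum over the children of $c$. The second is the parent's message, because any other child of $v$ has a sibling and was gated to zero. The third is correct because the root has no parent. By induction, all scheduled messages are correct, and the root state contains all sums prescribed by the schedule. ∎

### A.2 Proof of Lemma 2

Let $F$ be $\Lambda'$-Lipschitz on a box, and let $\{u_j\}$ be an $h$-net of the box. The ReLU function $\min_j\{F(u_j)+\Lambda'\|u-u_j\|\}$ is within $2\Lambda'h$ of $F$.

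The function $\tilde J$ has a polynomially bounded Lipschitz constant in $x$. Hence a net $x^1,\dots,x^I$ of $X_t$, of polynomial size, always contains an $\eta/4$-minimizer. For fixed $i$, $\tilde J(y,x^i)$ is a sum of at most $(k+1)^m+2$ terms. Each term has a polynomially bounded Lipschitz constant and depends only on $y$, $\xi$, the corner and at most one table entry. A network of polynomial size therefore gives values $\hat J_i$ within $\eta/4$ of $\tilde J(y,x^i)$. Their minimum proves item 1.

For item 2, put
$$\alpha_i=\Big(1-\frac4\eta\big(\hat J_i-\min_j\hat J_j\big)\Big)_+,\qquad \lambda_i=\max_{j\le i}\alpha_j-\max_{j<i}\alpha_j,\qquad \hat x=\sum_i\lambda_ix^i,$$
where an empty maximum is $0$. The $\lambda_i$ are nonnegative and sum to $\max_j\alpha_j=1$. If $\lambda_i>0$, then $\hat J_i<\min_j\hat J_j+\eta/4$, so $x^i$ is an $\eta$-minimizer.

Item 3 follows by approximating $g_t$ and clipping to $Y$.

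Finally, take an $\eta$-net $\{a_j\}$ of $[-M,M]$ and define
$$\mathsf N(q,a)=\min_j\big\{qa_j+(|a-a_j|-\eta)_+\big\}.$$
A nearest $a_j$ gives $\mathsf N\le q(a+\eta)$. Since $0\le q\le1$, every term is at least $q(a_j+|a-a_j|-\eta)\ge q(a-\eta)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

Put $E_t=(T-t)(e+2\eta)$. We show by backward induction that, for internal $v$ at stage $t$,
$$\tilde Q_v\ge Q_v-E_t\ \text{ on }Y,\qquad \tilde Q_v\le Q_v+E_t\ \text{ on }K_v.\tag{2}$$

For a child $c$ and $y\in K_v$, we have $|\min_x\tilde J_c(y,x)-U_c(y)|\le E_{t+1}$. This is immediate for leaves, and otherwise follows from (2) at $c$ and compatibility. Clipping does not increase the error, since $|U_c|\le T\Lambda$. Because $\sum_cq_c=1$, the table $W_v$ is within $E_{t+1}+2\eta$ of $Q_v$ on the grid.

Interpolation takes convex combinations, so $|\tilde Q_v-Q_v|\le E_t$ on $K_v$. Elsewhere,
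$$\tilde Q_v(y)\ge Q_v(\Pi y)-E_t+\Lambda\|y-\Pi y\|\ge Q_v(y)-E_t .$$
This proves (2). For an $\eta$-minimizer $x$, compatibility now gives
$$J_v(y,x)\le\min\tilde J_v(y,\cdot)+\eta+E_t\le U_v(y)+2E_t+\eta .\qquad ∎$$

### B.2 Proof of Theorem 2

Take every window equal to $Y$, so that the windows are compatible. Let $k=\lceil8T\Lambda/\varepsilon\rceil$ and $\eta=\Lambda/k$. The interpolation error is at most $e=2\Lambda/k$, so the bound in Lemma 3 is at most $8T\Lambda/k\le\varepsilon$. Run one upward pass by Lemma 1, and use item 2 of Lemma 2 as the readout. ∎

### B.3 Proof of Theorem 1(a)

Let $y_v^*$ be the states under the optimal policy. Constants in Steps 1 and 2 depend only on $m,T,\Lambda$.

**Step 1: Choosing windows.** Suppose each internal node has a center $z_v\in Y$ with $\|z_v-y_v^*\|\le\rho\le1$. Initially $z_v=0$ and $\rho=1$. Set
$$A_1=4,\qquad A_{t+1}=2\Lambda^2A_t+4,\qquad s_t=\min\{2,A_t\rho\}.$$
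For $v$ at stage $t$, let $K_v$ have side $s_t$. Its lower corner is obtained by clipping each coordinate of $z_v-(s_t/2)\mathbf 1$ to $[-1,1-s_t]$.

Then $K_v$ contains every point of $Y$ within $(A_t/2-1)\rho\ge\rho$ of $y_v^*$. Also, each $y\in K_v$ is within $A_t\rho$ of $y_v^*$. For an internal child $c$, the map $y\mapsto g_{t+1}(y,x_c^*(y),\xi_c)$ is $\Lambda^2$-Lipschitz and sends $y_v^*$ to $y_c^*$. It therefore maps $K_v$ into $K_c$. Since $y^*_{\rm root}\in K_{\rm root}$, the windows are compatible.

**Step 2: Contraction.** Multilinear interpolation reproduces affine functions, so Taylor's theorem gives $e\le m\Lambda(A_T\rho/k)^2$. Run an upward pass with $\eta=(\rho/k)^2$. By Lemma 3, quadratic growth and the convexity of balls, the point from item 2 of Lemma 2 satisfies
$$\|\hat x_v(y)-x_v^*(y)\|\le C\rho/k\qquad(y\in K_{a(v)}).\tag{3}$$

Now compute new centers from the root downward, starting with $z'_{a({\rm root})}=y_0$. Let $z_v'$ be the point from item 3 of Lemma 2 at $y=z'_{a(v)}$. As long as $z'_{a(v)}\in K_{a(v)}$, inequality (3) gives
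$$\|z_v'-y_v^*\|\le\Lambda^2\|z'_{a(v)}-y^*_{a(v)}\|+C'\rho/k .$$
Iterating over the stages gives a constant $C_*\ge1$ such that all new center errors, and the root decision error, are at most $C_*\rho/k$. If $k\ge C_*$, each new center is within $\rho$ of $y_v^*$. It thus lies in $K_v$, which justifies the induction.

**Step 3: Counting layers.** Repeat with $\rho$ replaced by $C_*\rho/k$. After $R$ upward passes, the root decision has error at most $(C_*/k)^R$.

The procedure is a schedule. The root's centers are functions of its realization and the sums it has received. The center of any other internal node is computed on the edge from its parent and sent downward. An upward step on $(v,c)$ needs only $z_v,z_c,W_c,\xi_c,q_c$.

Each upward pass has $T-1$ steps. Each downward pass has $T-2$ steps, because leaves need no centers. The total is $T-1+(R-1)(2T-3)\le L$, and any remaining layers are idle. The width is $(k+1)^m\ge m$.

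Choose $k=\lfloor n^{1/m}\rfloor-1$. If $k<C_*$, then $n$ is bounded and a constant output suffices. Otherwise, all values of $\rho$ are predetermined and at least $k^{-R}$. Lemmas 1 and 2 then give polynomial size. ∎

**First part of Corollary 1.** Take $k=\lceil2C_*\rceil$ and run $\lceil\log_2(1/\delta)\rceil$ upward passes. Since $1/3\le C_*/k\le1/2$, the error is at most $\delta$, and all $1/s_t$ and $1/\eta$ are polynomial in $1/\delta$. ∎

## C Proofs of Lemmas 4 and 5

### C.1 Proof of Lemma 4

We use Warren's theorem (Warren, 1968; see Alon, 1995): $M$ real polynomials of degree at most $2$ in $V\le M$ variables have at most $(16eM/V)^V$ sign patterns in $\{-,0,+\}^M$.

**Step 1: A witness for each index that is not free.** The attainable set in the lemma is compact, convex and symmetric. By linear programming duality, its support function at $\lambda\in\mathbb R^m$ is
$$\min_{e\in E}\frac1N\sum_k|\lambda\cdot\sigma_{k,i}-e_k| .$$
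If $i$ is not free, separation gives $\lambda_i$ with $\|\lambda_i\|=1$ at which this value is less than $1/8$. By symmetry, we may assume that some coordinate $\alpha_i$ of $\lambda_i$ equals $1$.

Let the columns of $F\in\mathbb R^{N\times D}$ span $E$, and write the minimizing $e$ as $Fc_i$. Define
$$P_{k,i}=(Fc_i)_k-\sum_{\alpha\ne\alpha_i}\lambda_{i,\alpha}\sigma_{k,i,\alpha}.$$
Then $\sum_k|\sigma_{k,i,\alpha_i}-P_{k,i}|<N/8$. Counting zero as positive, the sign of $P_{k,i}$ differs from $\sigma_{k,i,\alpha_i}$ for fewer than $N/8$ values of $k$.

**Step 2: Counting witnesses.** Choose all signs independently and uniformly. Fix a set $I$ of $\lceil N/2\rceil$ indices and coordinates $(\alpha_i)_{i\in I}$. There are at most $(2m)^N$ choices. Condition on all signs except the $M=N|I|$ signs $\sigma_{k,i,\alpha_i}$ with $i\in I$.

The $P_{k,i}$ are now $M$ polynomials of degree at most $2$ in the entries of $F$, $c_i$ and $\lambda_i$. We may regard them as polynomials in $V=N(2D+m)$ variables. For large $C_0$, the ratio $M/V$ is large, so they have at most $2^{M/8}$ sign patterns.

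A Hamming ball of radius $M/8$ has at most $2^{0.55M}$ points. Thus the probability that some $E$ has at least $\lceil N/2\rceil$ indices that are not free is at most
$$(2m)^N\,2^{M/8+0.55M-M}.$$
Since $M\ge N^2/2$, this is less than $1$ for large $C_0$. ∎

### C.2 Proof of Lemma 5

Let $\zeta_1,\dots,\zeta_{D'}$ be the frame, and let $e_1,\dots,e_{D'}$ be the basis of $\mathcal E$ with $e_i(\zeta_j)=\delta_{ij}$. Cramer's rule and maximality give $|e_i|\le1$. Since $\mathcal E$ contains the constants, $\sum_ie_i=1$.

**(a)** For a frame $Z'$ of $\mathcal E'$, take
$$\mu+\frac\tau D\sum_{\zeta'\in Z'}\Big(\delta_{\zeta'}-\sum_ie_i(\zeta')\delta_{\zeta_i}\Big).$$
Each bracket annihilates $\mathcal E$. The subtracted terms remove at most $\tau$ from each $\zeta_i$, so this is a probability measure with the required masses.

**(b)** Apply Carathéodory's theorem for cones to $\mu-\tau\sum_i\delta_{\zeta_i}$, preserving the integrals of $\mathcal E$ and $F$. We may then assume that $\mu$ has at most $2D+m$ atoms. Form a list containing each atom $\xi$ exactly $\lfloor B\mu(\{\xi\})\rfloor$ times.

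Write $\bar e=(e_2,\dots,e_{D'})$. Let $\Delta$ be $B\int\bar e\,d\mu$ minus the sum of $\bar e$ over the list. Then $\|\Delta\|\le2D+m$. For $s=(s_2,\dots,s_{D'})$, define
$$\Gamma(s)=\sum_{i\ge2}\Big[\lfloor s_i\rfloor\,\bar e(\zeta_i)+\bar e\big(\zeta_1+(s_i-\lfloor s_i\rfloor)(\zeta_i-\zeta_1)\big)\Big].$$
This map is continuous because $\bar e(\zeta_1)=0$, and it satisfies $\|\Gamma(s)-s\|\le D$. Apply Brouwer's theorem to $s\mapsto\Delta+s-\Gamma(s)$ on the cube of radius $D$ about $\Delta$. It gives $s$ with $\Gamma(s)=\Delta$ and $\|s\|\le3D+m$.

For each $i\ge2$, add the intermediate point appearing in $\Gamma(s)$. Also add $\lfloor s_i\rfloor$ copies of $\zeta_i$, removing copies if this number is negative. Finally, adjust the number of copies of $\zeta_1$ so that the list has length $B$. These operations involve $O_m(D^2)$ entries, so all removals are possible when $B\tau\ge C_1D^2$.

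The sums of $e_2,\dots,e_{D'}$ are now exact. So is the sum of $e_1$, because $\sum_ie_i=1$. The sum of $F$ is within $O_m(D^2)$ of $B\int F\,d\mu$. ∎

## D Proof of Theorem 1(b)

We place the data at two distant nodes. Each holds one summand of the next digit of the optimal decision. Neither can tell where to measure the following digit until it hears from the other.

By ignoring extra coordinates, assume $d=d_x=m$. Put
$$P=2T-3,\qquad D=nRP+1 .$$
Let $b\ge2$ be the least integer with $N=b^m\ge C_0D$. Take the array of Lemma 4, with its second index ranging over $(\mathbb Z/b\mathbb Z)^m$. Put $r=1/(Ab)$, where the positive integer $A$ is fixed below.

**Step 1: The program.** Fix a smooth function $\chi$ that equals $1$ on $\{\|y\|\le1/4\}$ and is supported in $\{\|y\|<1/2\}$. Let $N_0=m$ and $u_{0,k}(y)=y_k$ for $1\le k\le m$. For $1\le j\le R$, let $N_j=N$ and
$$u_{j,k}(y)=r^j\sum_{i\in\mathbb Z^m}\chi(r^{-j}y-i)\ \sigma_{k,\,i\bmod b}\cdot(y-r^ji),\qquad1\le k\le N .$$
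Derivatives of $u_{j,k}$ of order $s\le2$ are $O_m(r^{j(2-s)})$. For $j\ge1$,
$$\nabla u_{j,k}(y)=r^j\sigma_{k,\,i\bmod b}\qquad\text{whenever }\|y-r^ji\|\le r^j/4.\tag{4}$$

For a small $c_1=c_1(m,R)$, choose disjoint cubes in $\Xi$ with centers $\xi^\pm_{j,k}$ and sides $\ell_j$, where $\ell_0=c_1$ and $\ell_j=c_1/b$ for $j\ge1$. Define
$$u(y,\xi)=\kappa\sum_{j,k}\Big[\chi\Big(\frac{\xi-\xi_{j,k}^+}{\ell_j}\Big)-\chi\Big(\frac{\xi-\xi_{j,k}^-}{\ell_j}\Big)\Big]u_{j,k}(y).$$
Since $rb\le1$, all derivatives of $u$ of order at most two are $O_{m,R}(\kappa)$, uniformly in $A$ and $b$. Choose $\kappa=\kappa(m,R)\le1$ so that $|u|\le1$, $u$ is $1$-Lipschitz, $\|\nabla_yu\|_2\le1$ and $\|\nabla_y^2u\|_{\rm op}\le1/2$. Then set $A=\lceil32m(R+1)/\kappa\rceil$.

Let $X_1=Y$, $f_1=\frac12\|x\|_2^2$ and $g_1=x$. At later stages, let $X_t=\{0\}$ and $g_t=y$. The only other nonzero cost is $f_T=-u(y,\xi)$. Thus
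$$J_G(x)=\tfrac12\|x\|_2^2-\sum_{v\text{ leaf}}p_v\,u(x,\xi_v).$$
This objective is $\frac12$-strongly convex, and the program is $\Lambda_0(m)$-regular. In particular,
$$\|x-x^*(G)\|_2\le2\|\nabla J_G(x)\|_2\qquad(x\in Y).\tag{5}$$

**Step 2: What the network observes.** Fix the network and $B$. If $T\ge3$, the root starts two paths, each ending in a stage-$(T-1)$ node called a **hub**. If $T=2$, the root is the only hub. Each hub has $B$ leaves. All leaves are equiprobable, and all other nodes have realization $0$.

The **answer** of hub $H$ at layer $l$ is the sum of the messages from its leaves. The answers determine the states of all non-leaf nodes. A leaf has no neighbor except its hub. Its message at layer $l$ is therefore $\Phi_{H,l}(\xi)$, where $\Phi_{H,l}:\Xi\to\mathbb R^n$ is continuous and is determined by the states of $H$ before layer $l$. Put $\Phi_{H,l}=0$ for $l>L$.

A hub is at distance $T-2$ from the root, and two hubs are at distance $2T-4$. Consequently:

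* $\Phi_{H,l}$ is determined by the answers of $H$ before layer $l$ and those of the other hub up to layer $l-P$.
* The output is determined by the answers up to layer $L-T+2\le RP$.

These rules make sense for any proposed sequence of answers. Call such a sequence **consistent** with measures $(\mu_H)$ if every answer equals $B\int\Phi_{H,l}\,d\mu_H$. If the $\mu_H$ are the empirical measures of the leaves of an actual tree, induction on $l$ shows that a consistent sequence is the actual one.

Let $\mathcal E_{H,l}$ be spanned by $1$ and the coordinates of $\Phi_{H,1},\dots,\Phi_{H,l}$. Its dimension is at most $D$ for $l\le RP$.

**Step 3: The measures.** Put $\Delta=r^R/(2A)$ and $\omega=\Delta/32$. We use measures of the form
$$\mu_H=\omega\pi_H+\frac{1-\omega}{R+1}\sum_{j=0}^R\sum_{k=1}^{N_j}\frac{(1+a_{H,j,k})\,\delta_{\xi^+_{j,k}}+(1-a_{H,j,k})\,\delta_{\xi^-_{j,k}}}{2N_j},$$
where $a_{H,j}\in[-1,1]^{N_j}$. The probability measure $\pi_H$ is reserved for the final rounding.

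Let $h\in\{1,2\}$ be the number of hubs, and put $\beta=\kappa(1-\omega)/(h(R+1))$. Then $A\beta\ge8m$. Define the **drift**
$$V(x)=\beta\sum_H\sum_{j=0}^R\frac1{N_j}\sum_ka_{H,j,k}\nabla u_{j,k}(x).$$
It satisfies
$$\Big\|\frac1h\sum_H\int\nabla_yu(x,\xi)\,d\mu_H(\xi)-V(x)\Big\|_2\le\omega.\tag{6}$$

**Step 4: Hiding one digit in each phase.** For $j=0,\dots,R$, we construct a point $x_j\in r^j\mathbb Z^m$, measures $\mu_H$, and consistent answers through layer $jP$. Write
$$\Omega_j=\{x:\|x-x_j\|\le r^j/4\},\qquad \mathcal W_j=r^{j+1}\{0,\dots,b-1\}^m .$$
The construction maintains three properties.

1. We have $a_{H,i}=0$ for all $i\ge j$, and $V=x_j$ on $\Omega_j$.
2. Each $\pi_H$ gives mass at least $D^{-jP}$ to each point of a frame of $\mathcal E_{H,jP}$.
3. For each hub and each $w\in\mathcal W_j$, some choice of $a_{H,j}$ adds $w$ to $V$ on $\Omega_j$ and leaves all integrals of $\mathcal E_{H,jP}$ unchanged.

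For $j=0$, take $x_0=0$, all coefficients zero, and any point masses $\pi_H$. Property 3 holds with $a_{H,0}=mw/\beta$, because $\|w\|\le1/A$.

Suppose the properties hold for some $j<R$. For each hub, choose $w_H\in\mathcal W_j$ and set $a_{H,j}$ by property 3. Now play the next $P$ layers in order. At layer $l$, the function $\Phi_{H,l}$ is already determined. Update $\pi_H$ by Lemma 5(a) for $\mathcal E_{H,l-1}\subseteq\mathcal E_{H,l}$, and answer according to the updated $\mu_H$. All earlier answers remain consistent, and property 2 holds for $j+1$. Make all these choices by fixed rules that use only the data of the hub concerned.

By Step 2, the resulting space $\mathcal E_{H,(j+1)P}$ does not depend on the other hub's choice of $w$. If $T=2$, then $P=1$, and the space does not depend on $w_H$ either. Define
$$E_H=\Big\{\big(e(\xi^+_{j+1,k})-e(\xi^-_{j+1,k})\big)_{k=1}^N:\ e\in\mathcal E_{H,(j+1)P}\Big\},\qquad x_{j+1}=x_j+\sum_Hw_H .$$

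Draw the $w_H$ independently and uniformly. For each hub, the index $i=r^{-(j+1)}x_{j+1}\bmod b$ is uniform conditionally on $E_H$. By Lemma 4, it fails to be free for $E_H$ with probability less than $1/2$. We can therefore fix the $w_H$ so that $i$ is free for every hub.

Since $\|x_{j+1}-x_j\|\le2r^j/A$ and $A\ge32$, we have $\Omega_{j+1}\subseteq\Omega_j$. This proves property 1.

For property 3, let $w\in\mathcal W_{j+1}$. Then $\|w/(\beta r^{j+1})\|_1\le m/(A\beta)\le1/8$. Since $i$ is free, there is $a_{H,j+1}\in[-1,1]^N\cap E_H^\perp$ with
$$\beta r^{j+1}\frac1N\sum_ka_{H,j+1,k}\,\sigma_{k,i}=w .$$
By (4), this choice adds $w$ to $V$ on $\Omega_{j+1}$. Orthogonality to $E_H$ preserves the required integrals. The induction is complete.

**Step 5: Two trees with the same output.** Apply property 3 with $j=R$ at one hub, once with $w=0$ and once with $w=((b-1)r^{R+1},0,\dots,0)$. We obtain two families of measures consistent with the same answers through layer $RP$. In each case, $\bar x=x_R+w$ lies in $\Omega_R\subseteq Y$ and satisfies $V(\bar x)=\bar x$. The two points $\bar x$ are at least $\Delta$ apart.

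Put $\tau=\omega D^{-RP}$ and $B_0=\lceil C_1D^2/\tau\rceil$, which is polynomial in $n$ and independent of the network. For $B\ge B_0$, apply Lemma 5(b) to each hub measure, with $\mathcal E=\mathcal E_{H,RP}$ and $F=\nabla_yu(\bar x,\cdot)$. This produces two trees in $\mathcal G_B$ with the same answers through layer $RP$, and hence the same output.

By (6) and Lemma 5(b), each tree has $\|\nabla J_G(\bar x)\|_2\le2\omega$ at its own point $\bar x$. By (5), its optimal decision is within $4\omega=\Delta/8$ of that point. The two optimal decisions are thus at least $3\Delta/4$ apart, so the network errs by at least $3\Delta/8$ on one of the trees.

Finally, $A$ is independent of $n$ and $b=O(n^{1/m})$. Hence $3\Delta/8\ge c\,n^{-R/m}$. ∎

**Second part of Corollary 1.** If $T\ge3$ and messages travel only toward the root, neither hub ever depends on the other. The whole computation is then a single phase. Repeat the proof with $R=1$, $P=L$ and $D=nL+1$. Now $A$ depends only on $m$, and $b=O_m((nL)^{1/m})$, which gives the stated bound. ∎

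## E Proof of Proposition 1

**Step 1: Approximation.** We prove the following claim by backward induction on $t$. Every continuous function of $\theta_v\in Z_t$ is uniformly approximable by a ReLU function of $\xi_v$ and the sum that $v$ receives in an upward schedule. At leaves, this is ordinary universal approximation on $\Xi$.

For $t<T$, the coordinates of $\xi$ and the maps $\mu\mapsto\int F'\,d\mu$, with $F'\in C(Z_{t+1})$, separate the points of $Z_t$. By the Stone–Weierstrass theorem, any $F\in C(Z_t)$ is uniformly close to a polynomial in $\xi$ and finitely many integrals $\int F_i\,d\mu$.

Run the schedules for the $F_i$ in parallel, with accuracy $\eta$, and weight their outputs by $q_c$ using $\mathsf N$. The resulting sums approximate the integrals within $2\eta$, whatever the number of children. Choose $\eta$ small and approximate the polynomial on a compact box containing these sums. This proves the claim. Lemma 1 gives the network, whose width depends only on $F$ and the accuracy.

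**Step 2: Decision maps.** By backward induction, the first-stage objective and feasible set depend only on $\theta_{\rm root}$. This remains true with state-dependent constraints. A unique optimal decision is therefore constant on the fibers of the continuous map $G\mapsto\theta_{\rm root}$.

On a compact set of trees, this map is a quotient map onto its compact image. A continuous decision map thus descends to a continuous function on that image, and Tietze's theorem extends it to $Z_1$. ∎
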